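\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\cvec}{\mathbf{c}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\bone}{\mathbf{1}}

\title{Bounding the loss of total Katz centrality\\ by counting marked walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arrigo, Bertaccini and Filippo bounded the total Katz centrality that a simple graph loses when one node or one edge is removed, for every damping parameter at which the Katz series converges. We prove both bounds by a single double count, which uses no update formula and no matrix inverse. The lemma behind the count also gives their exact update formulas for sets of nodes or edges, through the classical first-passage decomposition. In addition, we extend the bounds to such sets and find the cases of equality for one node or one edge in a connected graph.
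\end{abstract}

\section{Motivation}

The Katz centrality of a node is a discounted count of the walks that leave it \cite{Katz}. Its average over the nodes is the resolvent version of the total network communicability \cite{BK}. Removing part of a network destroys walks, and it is useful to estimate the damage from the old scores alone, for instance when choosing edges to delete \cite{AB}.

Arrigo, Bertaccini and Filippo \cite{ABF} prove three theorems on this question. The first expresses the change in the scores as a sum over lost walks, and its corollaries make the sum explicit. The other two bound the drop in total communicability caused by removing a node or an edge. The bounds come at the end of a chain. Walks through edges are counted first, then walks through nodes. These counts are summed into update formulas, the formulas give estimates for the new scores next to the removed element, and the estimates are substituted into an identity for the total loss.

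Exact expressions for the loss are also known from the study of network games. The case of one node goes back to Ballester, Calv\'o-Armengol and Zenou \cite{BCZ}, and general modifications are treated by Sun, Zhao and Zhou \cite{SZZ1,SZZ2}. The node bound can be deduced from \cite{BCZ} by estimating a diagonal entry of the resolvent; see Remark~\ref{rem:exact}. This route, too, first needs an exact formula.

In this paper we prove the bounds without computing the loss or any new score. Each term in them counts walks of the \emph{original} graph with a marked segment. The positive terms mark a visit to the removed element, and the negative terms mark two visits in immediate succession. Both bounds then say that a walk with $h\geq1$ visits has at most $h-1$ immediate returns.

The ingredients are classical. Marking occurrences of a pattern is a standard device in enumeration; see, e.g., \cite{GJ}. Subtracting consecutive pairs is the idea behind the Hunter--Worsley bound on the probability of a union \cite{Hunter,Worsley}. To our knowledge, they have not been used to prove the bounds of \cite{ABF}, and this proof is the simplification we claim. We also prove the update formulas, so that all three theorems of \cite{ABF} are covered. For that part we claim no new idea, and no gain over the first-passage arguments of \cite[Lemma~1]{SZZ2} and \cite[Lemma~3.1]{BDFV}. The same decomposition is used for edges in \cite[Proposition~2.1]{ABF}.

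\subsection{Background and notation}

Let $G=(V,E)$ be a simple graph on $n$ nodes, not necessarily connected, with adjacency matrix $A$ and spectral radius $\rho(A)$. We write $v\sim w$ for adjacent nodes, $\deg(w)$ for the degree of $w$, $\bone$ for the vector of ones, and $\evec_i$ for the $i$th coordinate vector. Throughout, $\alpha>0$ and $\alpha\rho(A)<1$.

A \emph{walk} of length $|W|=r\geq0$ is a sequence of nodes $W=(i_0,\ldots,i_r)$ in which consecutive nodes are adjacent. It \emph{visits} the nodes it contains and the edges it traverses. Its \emph{weight} is $\alpha^{|W|}$, and the weight of a set of walks is the sum of their weights. The vector of Katz centralities and the total network communicability are
\[
\xvec=\sum_{r=0}^\infty\alpha^rA^r\bone
\qquad\text{and}\qquad
TC=\frac{\bone^T\xvec}{n}.
\]
Since $(A^r)_{ij}$ counts the walks of length $r$ from $i$ to $j$, the score $x_i$ is the weight of the walks that start at $i$. By reversal, it is also the weight of the walks that end at $i$.

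\subsection{Problem setting and outline}

Let $\cS$ be a set $\cE$ of edges or a set $\cN$ of nodes. As in \cite{ABF}, removing a node means removing its edges, so that it stays in the graph as an isolated node. We write $A_\cS$, $\xvec^\cS$ and $TC^\cS$ for the quantities of the graph left after removing $\cS$, with the same $\alpha$.

Call a walk of $G$ \emph{lost} if it has positive length and visits an element of $\cS$. The walks of the new graph are exactly the other walks of $G$. Hence its Katz series converges, and
\begin{equation}\label{eq:lost}
\begin{aligned}
x_i-x_i^\cS&=\text{weight of the lost walks that start at }i,\\
n\,(TC-TC^\cS)&=\text{weight of all lost walks.}
\end{aligned}
\end{equation}

Section~\ref{sec:count} contains our only lemma, and Section~\ref{sec:update} derives the update formulas from it. The main theorem is proved in Section~\ref{sec:tc}, which does not depend on Section~\ref{sec:update}. Section~\ref{sec:more} gives some by-products and Section~\ref{sec:concl} concludes. Results of \cite{ABF} are numbered as in the arXiv version.

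\section{Counting walks through a given segment}\label{sec:count}

The walks that contain a given segment are awkward to count, because they may contain it several times. The difficulty disappears if each walk is counted once for every occurrence.

\begin{definition}
Let $P$ be a walk of length $k\geq0$. An \emph{occurrence} of $P$ in a walk $W=(i_0,\ldots,i_r)$ is an index $t$ such that $(i_t,\ldots,i_{t+k})=P$. Occurrences may overlap. We denote their number by $m_P(W)$.
\end{definition}

\begin{lemma}\label{lem:mark}
Let $P$ be a walk of length $k\geq0$ from $u$ to $v$. Then
\begin{enumerate}
\item[(i)] the walks that begin with $P$ have weight $\alpha^kx_v$;
\item[(ii)] $\sum_W\alpha^{|W|}m_P(W)=\alpha^kx_ux_v$, where $W$ runs over all walks of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
A walk with one marked occurrence of $P$ is the same thing as an arbitrary walk ending at $u$, followed by $P$, followed by an arbitrary walk starting at $v$. Weights multiply, so the three parts contribute $x_u$, $\alpha^k$ and $x_v$. This proves (ii). Omitting the first part proves (i).
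\end{proof}

\section{Updating Katz centrality via the first visit}\label{sec:update}

The update formulas follow from part (i) of the lemma. They involve two counts from \cite{ABF}. For $r\geq1$, let $(\cvec_r^\cS)_i$ be the number of walks of length $r$ from $i$ that visit an element of $\cS$. For $w\in\cN$, put $\cF_w=\cN\setminus\{w\}$. An \emph{$\cF_w$-avoiding first-passage walk} to $w$ is a walk that ends at $w$ and has no node of $\cN$ in an earlier position. Let $(\qvec_k^{\cF_w})_i$ be the number of such walks of length $k$ from $i$.

\begin{theorem}[{\cite[Theorem 4.1 and Corollaries 4.1--4.4]{ABF}}]\label{thm:update}
Let $G$ be a simple graph, $\alpha>0$ and $\alpha\rho(A)<1$. For every set $\cS$ of nodes or of edges,
\begin{equation}\label{eq:series}
\xvec-\xvec^\cS=\sum_{r=1}^\infty\alpha^r\cvec_r^\cS.
\end{equation}
For $\cE\subseteq E$,
\begin{equation}\label{eq:edges}
\xvec-\xvec^\cE=\sum_{k=0}^\infty\alpha^{k+1}(A_\cE)^k\sum_{\{u,v\}\in\cE}(x_v\evec_u+x_u\evec_v),
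\end{equation}
where $\sum_{k\geq0}\alpha^{k+1}(A_\cE)^k=\alpha(I-\alpha A_\cE)^{-1}$. For $\cN\subseteq V$,
\begin{equation}\label{eq:nodes}
x_i-x_i^\cN=
\begin{cases}
\sum_{w\in\cN}x_w\sum_{k=1}^\infty\alpha^k(\qvec_k^{\cF_w})_i&\text{if }i\notin\cN,\\[2pt]
x_i-1&\text{if }i\in\cN.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Sorting the lost walks from $i$ by length turns \eqref{eq:lost} into \eqref{eq:series}. Sort them instead by their shortest lost initial segment $P$. The class of $P$ consists of all walks that begin with $P$. By Lemma~\ref{lem:mark}(i), it has weight $\alpha^{|P|}x_v$, where $v$ is the last node of $P$.

For $\cS=\cE$, the possible $P$ are the walks of the new graph from $i$ to some $u$, followed by a step along a removed edge $\{u,v\}$. For each such step there are $((A_\cE)^k)_{iu}$ of them with length $k+1$. This gives \eqref{eq:edges}, whose Neumann series converges because $0\leq A_\cE\leq A$ entrywise.

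For $\cS=\cN$ and $i\notin\cN$, the possible $P$ are the $\cF_w$-avoiding first-passage walks from $i$ to the nodes $w\in\cN$. A node $i\in\cN$ becomes isolated and has score $1$. This gives \eqref{eq:nodes}.
\end{proof}

In \cite{ABF} the inner sum in \eqref{eq:nodes} starts at the distance from $i$ to $w$. This makes no difference, since the earlier terms vanish.

\begin{remark}
The identities hold for all small $\alpha>0$, so we may compare the coefficients of $\alpha^r$. For $r\geq1$ we recover the walk counts of \cite[Sections 2 and 3]{ABF}:
\begin{align*}
\cvec_r^\cE&=\sum_{k=0}^{r-1}(A_\cE)^k(A-A_\cE)A^{r-k-1}\bone,\\
(\cvec_r^\cN)_i&=\sum_{w\in\cN}\sum_{k=1}^r(\qvec_k^{\cF_w})_i\,(A^{r-k}\bone)_w\qquad(i\notin\cN).
\end{align*}
The proof also covers personalised scores $\xvec=\sum_r\alpha^rA^r\mathbf{b}$ with $\mathbf{b}\geq0$. Multiply the weight of each walk ending at $j$ by $b_j$. Lemma~\ref{lem:mark}(i) is unchanged, and \eqref{eq:edges} and \eqref{eq:nodes} follow with $x_i-b_i$ in place of $x_i-1$.
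\end{remark}

\section{Bounds on total network communicability}\label{sec:tc}

We now come to the main theorem. Its proof uses only \eqref{eq:lost} and Lemma~\ref{lem:mark}(ii), and it is the same for a node and for an edge.

\begin{theorem}[{\cite[Theorems 5.1 and 5.2]{ABF}}]\label{thm:main}
Let $G$ be a simple graph, $\alpha>0$ and $\alpha\rho(A)<1$. For every node $w$ and every edge $e=\{u,v\}$,
\begin{align}
TC-TC^{\{w\}}&\leq\frac1n\left(x_w^2\,(1-\alpha^2\deg(w))-1\right),\label{eq:nodebound}\\
TC-TC^{\{e\}}&\leq\frac1n\left(2\alpha x_ux_v-\alpha^2x_u^2-\alpha^2x_v^2\right).\label{eq:edgebound}
\end{align}
\end{theorem}

\begin{proof}
Let $s$ be the removed element. Call the occurrences of the following segments \emph{hits} and \emph{repeats}, and let $h(W)$ and $g(W)$ be their numbers in a walk $W$. The weighted totals are given by Lemma~\ref{lem:mark}(ii).
\begin{center}
\begin{tabular}{lcc}
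\toprule
 & $s=w$ & $s=\{u,v\}$\\
\midrule
hits & $(w)$ & $(u,v)$ and $(v,u)$\\
repeats & $(w,j,w)$ for $j\sim w$ & $(u,v,u)$ and $(v,u,v)$\\
\midrule
$\sum_W\alpha^{|W|}h(W)$ & $x_w^2$ & $2\alpha x_ux_v$\\[3pt]
$\sum_W\alpha^{|W|}g(W)$ & $\alpha^2\deg(w)\,x_w^2$ & $\alpha^2x_u^2+\alpha^2x_v^2$\\
\bottomrule
\end{tabular}
\end{center}
Every repeat runs from one hit to the next, and $h$ hits form only $h-1$ consecutive pairs. So $h(W)-g(W)\geq1$ if $W$ visits $s$, while $h(W)=g(W)=0$ otherwise. Multiplying by $\alpha^{|W|}$ and summing, we obtain
\begin{equation}\label{eq:key}
\sum_{W\text{ visits }s}\alpha^{|W|}\;\leq\;\sum_W\alpha^{|W|}h(W)-\sum_W\alpha^{|W|}g(W).
\end{equation}
For $s=e$, the left-hand side is $n(TC-TC^{\{e\}})$ by \eqref{eq:lost}. For $s=w$ it is $n(TC-TC^{\{w\}})+1$, because the walk $(w)$ of length zero is not lost. The table gives the right-hand side.
\end{proof}

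\section{Sharpness and larger sets}\label{sec:more}

Nothing in this section is needed for the proofs above. We first observe that \eqref{eq:key} overcounts a walk only when two consecutive hits fail to form a repeat. This settles the cases of equality.

\begin{proposition}\label{prop:equality}
In the setting of Theorem~\ref{thm:main}, let $G$ be connected. Equality holds in \eqref{eq:nodebound} if and only if every edge contains $w$. It holds in \eqref{eq:edgebound} if and only if $e$ is the only edge.
\end{proposition}

\begin{proof}
Equality in \eqref{eq:key} means that $g(W)=h(W)-1$ for every walk that visits $s$. If every edge contains $w$, consecutive visits to $w$ are two steps apart. If $e$ is the only edge, every step is a hit. So equality holds in both cases.

If some edge misses $w$, connectivity gives nodes $w\sim j\sim z$ with $z\neq w$, and the walk $(w,j,z,j,w)$ has two hits and no repeat. If $e$ is not the only edge, we may name its ends so that $v$ has a neighbour $z\neq u$. Then $(u,v,z,v,u)$ has two hits and no repeat.
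\end{proof}

The count applies equally well when many elements are removed at once.

\begin{proposition}\label{prop:sets}
In the setting of Theorem~\ref{thm:main}, let $\cS$ be any set of nodes or of edges, and put $D=A-A_\cS$. Then
\[
TC-TC^\cS\leq\frac1n\left(\alpha\,\xvec^TD\xvec-\alpha^2\,\xvec^TD^2\xvec\right).
\]
\end{proposition}

\begin{proof}
Let a hit be a step along a deleted edge, and a repeat two such steps in a row. A walk is lost exactly when it has a hit, and then it has more hits than repeats. By Lemma~\ref{lem:mark}(ii), the weighted totals of hits and repeats are $\alpha\sum_{u,v}x_uD_{uv}x_v$ and $\alpha^2\sum_{u,v,z}x_uD_{uv}D_{vz}x_z$. We conclude as in \eqref{eq:key}.
\end{proof}

The weaker bound without the $D^2$ term is contained in \cite[inequality (13)]{SZZ1}, where it is obtained by convexity.

\begin{remark}\label{rem:exact}
For $k\geq2$, let $f_k$ be the number of walks of length $k$ from $w$ to $w$ with no intermediate visit to $w$. If all these walks are admitted as repeats in the proof of Theorem~\ref{thm:main}, then every pair of consecutive hits forms a repeat. Thus \eqref{eq:key} becomes the identity
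\[
n\,(TC-TC^{\{w\}})+1=x_w^2\Bigl(1-\sum_{k=2}^\infty f_k\alpha^k\Bigr).
\]
Cutting closed walks at their visits to $w$ shows that the last factor is the reciprocal of $((I-\alpha A)^{-1})_{ww}$; see also \cite[Theorem~1]{BHLZ}. So this is the intercentrality formula of \cite{BCZ}. The bound \eqref{eq:nodebound} keeps only the term with $f_2=\deg(w)$. Keeping also $f_3=2t_w$, where $t_w$ is the number of triangles at $w$, lowers it by $2\alpha^3t_wx_w^2/n$.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

For simple graphs and $0<\alpha$ with $\alpha\rho(A)<1$, the three theorems of \cite{ABF} follow from the weight of the walks through a marked segment. Marking the first visit gives the update formulas. Marking every visit and subtracting the immediate returns gives both bounds, with no knowledge of the updated scores. It would be interesting to find similar bounds for nonbacktracking walks, where immediate returns are forbidden and the two sides of a marked segment can no longer be chosen freely.

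\begin{thebibliography}{99}

\bibitem{AB}
F.~Arrigo and M.~Benzi, \emph{Updating and downdating techniques for optimizing network communicability}, SIAM J. Sci. Comput., 38 (2016), pp.~B25--B49.

\bibitem{ABF}
F.~Arrigo, D.~Bertaccini, and A.~Filippo, \emph{Updating Katz centrality by counting walks}, SIAM J. Matrix Anal. Appl., 46 (2025), pp.~2449--2474; arXiv:2411.19560.

\bibitem{BCZ}
C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou, \emph{Who's who in networks. Wanted: the key player}, Econometrica, 74 (2006), pp.~1403--1417.

\bibitem{BK}
M.~Benzi and C.~Klymko, \emph{Total communicability as a centrality measure}, J. Complex Netw., 1 (2013), pp.~124--149.

\bibitem{BDFV}
P.~Boldi, D.~D'Ascenzo, F.~Furia, and S.~Vigna, \emph{Semi-monotonicity for spectral centrality measures}, arXiv:2609.24683, 2026.

\bibitem{BHLZ}
R.~van der Burg, B.~Heidergott, T.~Le, and A.~Zocca, \emph{Multiplicative path weights in networks: from Katz connectivity to mean first-passage times}, arXiv:2610.21474, 2026.

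\bibitem{GJ}
I.~P. Goulden and D.~M. Jackson, \emph{An inversion theorem for cluster decompositions of sequences with distinguished subsequences}, J. London Math. Soc. (2), 20 (1979), pp.~567--576.

\bibitem{Hunter}
D.~Hunter, \emph{An upper bound for the probability of a union}, J. Appl. Probab., 13 (1976), pp.~597--603.

\bibitem{Katz}
L.~Katz, \emph{A new status index derived from sociometric analysis}, Psychometrika, 18 (1953), pp.~39--43.

\bibitem{SZZ1}
Y.~Sun, W.~Zhao, and J.~Zhou, \emph{Structural interventions in networks}, arXiv:2101.12420, 2021.

\bibitem{SZZ2}
Y.~Sun, W.~Zhao, and J.~Zhou, \emph{Influence and connectivity in networks: a generating function approach}, arXiv:2508.09492, 2025.

\bibitem{Worsley}
K.~J. Worsley, \emph{An improved Bonferroni inequality and applications}, Biometrika, 69 (1982), pp.~297--302.

\end{thebibliography}

\end{document}
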